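# Learned Channels Beat Every Monotone Activation: Exponential Separations for Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear attention replaces the softmax kernel by an inner product of nonnegative features. LUNA proposed learning the scalar nonlinearity of these features, called the *channel*, instead of fixing it. We prove that this can save exponentially many features, even when the goal is to imitate softmax. For every $\varepsilon>0$ there are token distributions in dimension $d$, with bounded logits, on which LUNA reproduces softmax attention to error $\varepsilon$ with $O(d)$ features. On the same tokens, every head with monotone or convex channels has error at least $1-\varepsilon$ up to width $e^{c\sqrt d}$, whatever its projections and envelopes. The exponent $\sqrt d$ is optimal. We also give an exact criterion, on a family of tasks, for when a fixed channel suffices: it needs linear width if a two-variable kernel lies in the convex cone it generates, and exponential width otherwise. The criterion orders the exponential, squared ReLU, ReLU, sigmoid and hat functions in a strict hierarchy. The main tool is a Brunn–Minkowski argument showing that a head of subexponential width gains nothing from its normalizer on these tasks.

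## 1 Introduction

A linear attention head summarizes its context by $D$ features of the keys, so its cost is linear in the sequence length and proportional to $D$. Most designs obtain a feature by applying a fixed nonnegative function to a projection of the token. Shahbazi et al. [1] introduced LUNA, which learns this function as well, and reported gains over fixed choices. Their theory shows that learned features can approximate certain kernels. It leaves open the comparison that motivates the architecture: once the projections are trained, does learning the channel add anything?

There are two reasons to expect that it does not. In ordinary networks, standard activations simulate one another at polynomial cost [6, 7]. Moreover, the softmax kernel is exactly an average of products of exponential features [3], so the exponential seems ideal for converting a softmax model.

We show that the channel matters exponentially. Simulating one activation by another uses subtraction, which nonnegative features forbid. The difficulty is that attention also *divides*. A ratio of sums of exponentials can approximate any probability vector that depends continuously on a bounded query. Every obstruction therefore disappears at large width, and a lower bound must show that division is expensive.

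**Contributions.**

- We separate learned channels from all monotone and convex channels on softmax distillation. The errors are $\varepsilon$ at width $O(d)$ and $1-\varepsilon$ at width $e^{c\sqrt d}$, averaged over independent random tokens (Theorem 1).
- We prove a dichotomy between linear and exponential width, decided by membership in a cone. It holds at every context length $n\ge2$ (Theorem 2).
- We show that the exponent $\sqrt d$ cannot be improved for bounded logits (Proposition 2), and we rank the standard channels (Corollaries 1 and 2).

## 2 Related Work

### 2.1 Fixed and Learned Feature Maps

The Linear Transformer uses $\mathrm{elu}+1$ [2], Performer uses exponentials with an envelope [3], T2R uses ReLU with trained projections [4], and Hedgehog uses exponentials with trained projections [5]. Our lower bounds cover all these channels. They also cover a softmax taken across the feature vector, which is an envelope.

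### 2.2 Lower Bounds and Universality

Opazo [8] proves exponential worst-case rank bounds for every nonnegative kernel that solves a minimum-inner-product task. Otsuka et al. [9] prove variance bounds for every unbiased random-feature estimator of the exponential kernel. Both results apply to learned and fixed channels alike, so they do not compare the two. Tian [10] describes the kernels attainable from ridge atoms as a closed conic hull, without attention normalization or width lower bounds.

### 2.3 Positioning This Work

To our knowledge, no superpolynomial separation between channels was known for linear attention with trained projections. Our tokens are modelled on pointer chasing in communication complexity [11]. The proof combines exponential races, equivalently the Gumbel-max trick [12], with Knothe's proof of the Brunn–Minkowski inequality [13], used as in displacement interpolation [14]. These tools are classical. The new step is their use to eliminate the normalizer (Proposition 1).

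## 3 Learned and Fixed Channels

### 3.1 Preliminaries: Heads, Errors and Tokens

**Heads.** A *channel* is a continuous function $\psi:\mathbb R\to[0,\infty)$ that is not identically zero. It is *quasiconvex* if its sublevel sets are intervals. Monotone channels and convex channels are quasiconvex.

For a family $\Psi$ of channels, a *$\Psi$-head of width $D$* has kernel
$$
\hat\kappa(q,k)=h_Q(q)\,h_K(k)\,F(q,k),\qquad 
F(q,k)=\sum_{t=1}^D c_t\,\psi_t(a_t^\top q+\alpha_t)\,\tilde\psi_t(b_t^\top k+\beta_t).
\tag{1}
$$
Here $c_t\ge0$ and $\psi_t,\tilde\psi_t\in\Psi$. The weights are unrestricted, and the *envelopes* $h_Q,h_K\ge0$ are arbitrary Borel functions. A *quasiconvex head* may choose any quasiconvex channel for each feature.

Our LUNA constructions use the ungated form from [1], with one feature map for both queries and keys:
$$
\hat\kappa(q,k)=\frac1m\sum_{s=1}^m\sum_{\ell=1}^L\psi_\ell(w_s^\top q)\,\psi_\ell(w_s^\top k).
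\tag{2}
$$
The map $(\psi_1,\dots,\psi_L)$ is a one-hidden-layer ReLU network with $O(L)$ units and nonnegative outputs. The width is $mL$.

**Errors.** Draw a query $q$ and i.i.d. keys $k_1,\dots,k_n$, all independently. A teacher kernel $\kappa>0$ gives weights $A_b=\kappa(q,k_b)/\sum_{b'}\kappa(q,k_{b'})$. The head gives weights $\hat A_b$ in the same way, with $\hat A=0$ if its denominator vanishes. Set
$$
\mathrm{Err}_n=1-\mathbb E\sum_{b=1}^n\min(A_b,\hat A_b).
$$
When the denominator is positive, this is the expected total variation distance between the attention rows. That distance is the largest output discrepancy over scalar values in $[0,1]$.

**Tokens.** Fix a simplex $I\subset\mathbb R^r$, a law $\mu$ on $I$, and a number $N$ of types. A query consists of a uniform type $i\in[N]$ and a vector $x\sim\mu^{\otimes N}$. A key consists of a uniform type $j\in[N]$ and a vector $y\sim\mu^{\otimes N}$. We embed them as
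$$
q=(e_i\otimes x,\ e_i,\ 0),\qquad k=(y\otimes e_j,\ 0,\ e_j)\qquad\text{in }\mathbb R^d,\quad d=rN^2+2N .
\tag{3}
$$
The first component is an $N\times N$ array with entries in $\mathbb R^r$. The query fills row $i$ and the key fills column $j$, so $q^\top k=x_j^\top y_i$. Each token thus carries one preference for every type, and a logit multiplies the two relevant preferences.

Our teachers have the form $\kappa(q,k)=\kappa_0(x_j,y_i)$, where $\kappa_0$ is continuous and positive on $I^2$. Softmax attention is the case $\kappa_0(u,v)=e^{\beta u^\top v}$. We write $K_0=\max\kappa_0/\min\kappa_0$.

### 3.2 Our Results: Separation and Dichotomy

**Theorem 1 (Separation).** *For every $\varepsilon\in(0,1)$ there are $r$, $I$, $\mu$ and constants $L,c,N_0,n_0>0$ such that the following hold for the softmax teacher $\exp(q^\top k/2)$ on the tokens (3).*

*(a) For every $N$, a LUNA head with $N^2\le d$ projections and $L$ channels has $\mathrm{Err}_n\le\varepsilon$ for all $n$.*

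*(b) For $N\ge N_0$ and $n\ge n_0$, every quasiconvex head of width at most $e^{c\sqrt d}$ has $\mathrm{Err}_n\ge1-\varepsilon$.*

The next theorem identifies the obstruction exactly. Let $\mathcal K_\Psi$ be the closed convex cone in $L^1([-1,1]^2)$ generated by the functions
$$
\psi(au+b)\,\tilde\psi(a'v+b'),\qquad \psi,\tilde\psi\in\Psi,\quad a,b,a',b'\in\mathbb R .
$$
This definition involves neither envelopes nor normalization.

**Theorem 2 (Dichotomy).** *Let $\mu$ be uniform on $I=[-1,1]$, and let $\kappa_0$ be continuous and positive.*

*(a) For every $\varepsilon>0$, LUNA attains $\mathrm{Err}_n\le\varepsilon$ for all $n$ with width $O_\varepsilon(d)$.*

*(b) If $\kappa_0\in\mathcal K_\Psi$ and each channel in $\Psi$ tends to zero at $+\infty$ or at $-\infty$, then so do $\Psi$-heads.*

*(c) If $\kappa_0\notin\mathcal K_\Psi$ and the channels in $\Psi$ are quasiconvex, there are $c,\varepsilon_0,N_0>0$ with the following property. For $N\ge N_0$ and every $n\ge2$, every $\Psi$-head of width at most $e^{c\sqrt d}$ has $\mathrm{Err}_n\ge\varepsilon_0$.*

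Part (c) is a high-dimensional effect. For $N=1$, Performer's identity
$$
e^{uv}=e^{-u^2/2}e^{-v^2/2}\,\mathbb E_{w\sim\mathcal N(0,1)}[e^{wu}e^{wv}]
$$
shows that envelopes take exponential features out of their cone. The theorem says that doing this for most types at once requires exponentially many features.

### 3.3 Removing the Normalizer

Both lower bounds rest on the following proposition. Conditioning on $x_j=u$ means setting that block to $u$ and drawing the others from $\mu$. We write $|\Pi|$ for the mass of a measure $\Pi$.

**Proposition 1 (Affine sections).** *Let $J$ be an $r$-simplex in the interior of $I$, let $\mu\ge\eta\,\mathrm{Unif}(I)$ with $\eta>0$, and let $\alpha\in(0,1)$. There is a constant $C=C(I,J,\eta,\alpha)$ with the following property.*

*Let $G(x)=\sum_{t=1}^D\psi_t(w_t^\top x)$ be positive on $I^N$, with each $\psi_t$ a quasiconvex channel. For each $j\in[N]$ there is a measure $\Pi_j$ on pairs $(\lambda,X)$, where $\lambda>0$ and $X:J\to I^N$ is affine with $X(u)_j=u$, such that:*

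*(i) for every $u\in J$ and every Borel $\Phi\ge0$,*
$$
\int\Phi\big(X(u),\lambda G(X(u))\big)\,d\Pi_j\le\mathbb E\big[\Phi(x,\mathcal E)\mid x_j=u\big],
$$
*where $\mathcal E$ is a standard exponential variable independent of $x\sim\mu^{\otimes N}$;*

*(ii) $\frac1N\sum_j|\Pi_j|\ge1-\alpha-C\log(2DN)/N$.*

Along $X$, the factor $1/G$ is thus replaced by the constant $\lambda$, up to a noise whose law does not depend on $u$. Since $X$ is affine, each ridge feature keeps its channel along $X$.

*Sketch of proof.* Let the features race with exponential clocks, and reveal the winner and its projection. The set of inputs that remain possible is convex, and the winning time $\lambda$ is constant on it. Its relative volume is typically of order at least $1/(DN)$, so most of its block marginals are nearly uniform. Its parallel sections then have nearly equal volumes. Brunn–Minkowski is nearly tight for them, which allows us to join them by affine maps while almost preserving measure. The full proof is in Appendix B.

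## 4 Width Analysis

The logits in Theorem 1 are bounded independently of $d$. Under this condition, the exponent $\sqrt d$ is the largest possible for any token distribution. The following bound combines Performer's estimator [3] with John's theorem, as in the bound on factorization norms in [15].

**Proposition 2.** *Suppose that queries and keys lie in bounded subsets of $\mathbb R^d$, with $|q^\top k|\le B$ for all pairs. For the teacher $e^{q^\top k}$ and any $n$, some exponential head of width $D$ has $\mathrm{Err}_n\le e^{2B\sqrt d}/\sqrt D$.*

*Proof.* Project the keys onto the span of the queries. By John's theorem, after dual linear changes of coordinates, the closed symmetric convex hull of the queries lies between the balls of radii $1$ and $\sqrt d$. Then $|k|\le B$, and a reciprocal rescaling gives $|q|^2,|k|^2\le B\sqrt d$.

For a standard Gaussian $w$, the variable $e^{w^\top(q+k)-|q|^2/2-|k|^2/2}$ has mean $e^{q^\top k}$. Its relative variance is at most $e^{|q+k|^2}\le e^{4B\sqrt d}$. Average $D$ independent copies and apply Lemma 1 of Appendix A. The bound holds in expectation over the copies, hence for some choice of them. ∎

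## 5 Consequences for Standard Channels

Theorem 1 uses a tailored law $\mu$. A constant error floor already occurs for uniform scalar preferences.

**Corollary 1 (Softmax).** *Let $\mu$ be uniform on $[-1,1]$, with teacher $e^{\beta q^\top k}$. The conclusion of Theorem 2(c) holds for exponential heads whenever $\beta\ne0$, and for all quasiconvex heads whenever $\beta\ge4$.*

*Proof.* Sums of exponential products are log-convex, while $e^{\beta uv}$ is not.

On a compact interval, a quasiconvex channel is the sum of a nondecreasing and a nonincreasing nonnegative function. Consider a product $P(u,v)=f(u)g(v)$ of nonnegative monotone functions, and points $u_-<u<u_+$ and $v_-<v<v_+$. Either $f$ is nondecreasing, or $g$ is nonincreasing, or $f$ is nonincreasing and $g$ is nondecreasing. In every case,
$$
P(u,v)\le P(u_+,v)+P(u,v_-)+P(u_-,v_+).
$$
This inequality is preserved by sums. Like log-convexity, it passes to continuous $L^1$ limits through an almost everywhere convergent subsequence. At $(u,v)=(\frac12,-\frac12)$ and $u_\pm=v_\pm=\pm1$, it would give $e^{-\beta/4}\le2e^{-\beta/2}+e^{-\beta}$. This is false for $\beta\ge4$. ∎

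To compare channels directly, let $\mathcal C_\psi\subset L^1[-1,1]$ be the closed convex cone generated by the functions $\psi(au+b)$. Write $\mathrm{hat}(u)=(1-|u|)_+$.

**Corollary 2 (Hierarchy).** *Let $q$ be uniform on $[-1,1]^N$ and let $k=e_j$ with $j$ uniform. Take the teacher $\sum_s\chi(q_s)k_s=\chi(q_j)$, with $\chi$ continuous and positive. Let $\psi$ be a channel that tends to zero at $+\infty$ or at $-\infty$.*

*If $\chi\in\mathcal C_\psi$, then $\psi$-heads attain error $\varepsilon$ with width $O_\varepsilon(N)$. If $\chi\notin\mathcal C_\psi$ and $\psi$ is quasiconvex, then for large $N$ and every $n\geq2$ they need width $e^{cN}$ to pass below a fixed positive error. Moreover,*
$$
\mathcal C_{\exp}\subsetneq\mathcal C_{\mathrm{ReLU}^2}\subsetneq\mathcal C_{\mathrm{ReLU}}=\mathcal C_{\mathrm{softplus}}=\mathcal C_{\mathrm{elu}+1}\subsetneq\mathcal C_{\mathrm{sigmoid}}\subsetneq\mathcal C_{\mathrm{hat}},
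$$
*and each strict inclusion is witnessed by a positive continuous $\chi$.*

*Proof.* The upper bound is the construction for Theorem 2(b), with a gate on the key only. For the lower bound, $x$ and $e_j$ are linear functions of the tokens (3). A head for the present task is therefore a head for $\kappa_0(u,v)=\chi(u)$. Integrating out $v$ shows that $\kappa_0\in\mathcal K_{\{\psi\}}$ forces $\chi\in\mathcal C_\psi$, so Theorem 2(c) applies.

The inclusions follow from
$$
e^u=\tfrac12\int_{\mathbb R}(u-a)_+^2e^a\,da,\qquad u_+^2=2\int_0^\infty(u-a)_+\,da,\qquad u_+=\int_0^\infty\mathbf 1_{u>a}\,da .
$$
Steps are limits of sigmoids, and hats generate all nonnegative functions. Softplus and $\mathrm{elu}+1$ are convex and have ReLU as a scaling limit, which gives the equalities.

The witnesses, in order, are as follows.

- The function $1+9u_+^2$ is not log-convex.
- The function $1+|u|$ violates $\|f''\|_{L^\infty[-1/2,1/2]}\le48\|f\|_{L^1}$. This holds for each $(au+b)_+^2$, and hence on $\mathcal C_{\mathrm{ReLU}^2}$.
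- The function $1+\mathrm{sigmoid}(u)$ is not convex.
- The function $1+9\,\mathrm{hat}(2u)$ violates $f(0)\le f(-\frac12)+f(\frac12)$, which holds for sums of nonnegative monotone functions. ∎

## 6 Conclusion

Trained projections and arbitrary envelopes cannot replace a learned channel. On the tasks above, what learning supplies is the ability to form bumps, which monotone and convex channels can imitate only at exponential width. A fixed hat channel has the same ability, which suggests it as a baseline for learned feature maps.

These results concern approximation by one head on given tokens, with nonnegative features and a shared envelope. They do not address training, and the constants in Theorem 1 are large. Extending Theorem 2(c) beyond quasiconvex channels remains open.

# Supplementary Material

## A Upper Bounds and Basic Reductions

**Lemma 1.** *Write $\kappa_b=\kappa(q,k_b)$ and $\hat\kappa_b=\hat\kappa(q,k_b)$. Then*
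$$
\mathrm{Err}_n\le\mathbb E\,\frac{\sum_b|\hat\kappa_b-\kappa_b|}{\sum_b\kappa_b}\le\frac{\mathbb E|\hat\kappa-\kappa|}{\inf\kappa}.
$$

*Proof.* Both row sums are at most $\sum_b\max(\kappa_b,\hat\kappa_b)$. Hence
$$
\sum_b\min(A_b,\hat A_b)\ge\frac{\sum_b\min(\kappa_b,\hat\kappa_b)}{\sum_b\max(\kappa_b,\hat\kappa_b)},
$$
and subtracting from one gives the claim. ∎

**Lemma 2 (LUNA interpolates).** *Let $u_1,\dots,u_L\in I$. Choose $\theta\in\mathbb R^r$ such that $|\theta^\top u|\le1$ on $I$ and the numbers $\theta^\top u_\ell$ are distinct. Let $g_1,\dots,g_L$ be the piecewise linear nodal basis at these numbers, extended by constants, so that $\sum_\ell g_\ell=1$. Then a head (2) with $m=N^2$ has kernel proportional to*
$$
\sum_{\ell,\ell'}\kappa_0(u_\ell,u_{\ell'})\,g_\ell(\theta^\top x_j)\,g_{\ell'}(\theta^\top y_i).
\tag{4}
$$

*Proof.* For each pair $(i',j')$, let $w_{i'j'}$ have $\theta$ in array entry $(i',j')$ and zeros in the other entries. Let its second and third components be $2e_{i'}$ and $-2e_{j'}$. Then
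$$
w_{i'j'}^\top q=\mathbf 1_{i=i'}(\theta^\top x_{j'}+2),\qquad w_{i'j'}^\top k=\mathbf 1_{j=j'}(\theta^\top y_{i'}-2).
$$
Define
$$
\psi_\ell(s)=\begin{cases}g_\ell(s-2),&s\ge1,\\ 0,&s=0,\\ \sum_{\ell'}\kappa_0(u_\ell,u_{\ell'})\,g_{\ell'}(s+2),&s\le-1,\end{cases}
$$
and interpolate linearly on $[-1,0]$ and $[0,1]$. These channels are nonnegative and share at most $2L+3$ knots, so one ReLU layer with $O(L)$ units computes them. Only the pair $(i',j')=(i,j)$ contributes to (2), and it contributes (4). ∎

**Proof of Theorem 2(a).** Take $\theta=1$ and a fine grid in Lemma 2. Then (4) approximates $\kappa_0$ uniformly, and Lemma 1 applies. ∎

**Proof of Theorem 2(b).** Approximate $\kappa_0$ in $L^1$ by a finite nonnegative combination of generators of $\mathcal K_\Psi$. For each term $\psi(au+b)\tilde\psi(a'v+b')$ and each pair $(i',j')$, use the features
$$
\psi\big(aq_{i'j'}+b\pm\Lambda(1-\mathbf 1_{i=i'})\big),\qquad \tilde\psi\big(a'k_{i'j'}+b'\pm\Lambda(1-\mathbf 1_{j=j'})\big).
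$$
Each sign points toward an end where the channel vanishes. The indicators are coordinates of the tokens, so these features have the form (1). As $\Lambda\to\infty$, the sum of their products over $(i',j')$ converges uniformly to $\psi(ax_j+b)\tilde\psi(a'y_i+b')$. Apply Lemma 1. ∎

**Reduction for the lower bounds.** The factor $h_Q$ either cancels or makes the row zero, so we may drop it. Write $h=h_K$.

Replace $F$ and $h$ by $F+\tau$ and $h+\tau$, which costs one constant feature. As $\tau\downarrow0$, rows with positive denominator converge, and the other rows already had maximal error. The error therefore increases by at most $o(1)$ as $\tau\downarrow0$. From now on we assume $F>0$ and $h>0$.

## B Proof of Proposition 1

We write $|B|$ for the volume of a set $B$ in its ambient dimension.

**Lemma 3 (Knothe's coupling).** *Let $B_0,\dots,B_r\subset\mathbb R^p$ be convex bodies. There are random vectors $Z_l\in B_l$ such that, for every probability vector $\pi$, the vector $\sum_l\pi_lZ_l$ has density at most $1/\min_l|B_l|$.*

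*Proof.* Let $T_l:(0,1)^p\to B_l$ be the conditional quantile map of the uniform law on $B_l$. Its $s$-th coordinate depends only on $z_1,\dots,z_s$ and is $C^1$ in $z_s$. The derivative $\partial_sT_l^s$ is positive and is the reciprocal of a conditional density. Hence $\prod_s\partial_sT_l^s=|B_l|$.

Put $Z_l=T_l(Z)$, with $Z$ uniform on $(0,1)^p$. The map $T=\sum_l\pi_lT_l$ is again triangular and strictly increasing in each diagonal variable. By successive one-dimensional changes of variables, $T(Z)$ has density $1/\prod_s\partial_sT^s$ on the image of $T$. The arithmetic–geometric mean inequality gives
$$
\prod_s\partial_sT^s\ge\prod_s\prod_l(\partial_sT_l^s)^{\pi_l}=\prod_l|B_l|^{\pi_l}\ge\min_l|B_l|. \qquad∎
$$

We first treat $\mu=\mathrm{Unif}(I)$ and prove (i) together with
$$
\sum_j(1-|\Pi_j|)\le\alpha N+C\log(2DN).
\tag{5}
$$
For $N\le2$, take $\Pi_j=0$. Assume now that $N\ge3$.

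**Step 1: Convex cells.** Put $f_t(x)=\psi_t(w_t^\top x)$. By rescaling the argument of $\psi_t$, assume $\|w_t\|_\infty=1$. A constant feature can be given any such $w_t$. Fix a scalar coordinate where $w_t$ equals $\pm1$, and let $j_t$ be the block containing it.

Draw independent standard exponentials $E=(E_1,\dots,E_D)$ and set
$$
\lambda(x)=\min_t E_t/f_t(x).
$$
For each $x$, the minimizer $t$ is almost surely unique, and $\lambda(x)G(x)$ is standard exponential.

Define the label $\omega=(t,\sigma,\xi)$. Here $t$ is the minimizer, $\sigma=w_t^\top x$, and $\xi$ lists the other $r-1$ coordinates of block $j_t$. Let $z=(x_j)_{j\ne j_t}$. For fixed $t$, the map $x\mapsto(\sigma,\xi,z)$ is linear with determinant $\pm1$. Write its inverse as $x=x_\omega(z)$.

For $\psi_t(\sigma)>0$, define
$$
B_\omega=\big\{z:\ x_\omega(z)\in I^N,\ \ E_t\,f_s(x_\omega(z))\le E_s\,\psi_t(\sigma)\text{ for all }s\big\}\subset I^{N-1}.
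$$
This set is compact, and it is convex because each $f_s$ is quasiconvex. On it, $\lambda$ has the constant value $\lambda_\omega=E_t/\psi_t(\sigma)$.

By Fubini's theorem, ties form a null set for almost every $E$. Given $E$, the pair $(\omega,z)$ therefore has density $|I|^{-N}\mathbf 1_{B_\omega}(z)$, with counting measure in $t$ and Lebesgue measure in the other variables. Thus $\omega$ has density $|B_\omega|/|I|^N$, and $z$ is conditionally uniform on $B_\omega$.

Let $\vartheta_\omega=|B_\omega|/|I|^{N-1}$. Since $|\sigma|=O_I(N)$, the labels range over a set of measure $O_I(DN)$. Hence $\mathbb E[1/\vartheta_\omega]\le C_IDN$, and Jensen's inequality gives
$$
\mathbb E\log(1/\vartheta_\omega)\le\log(C_IDN).
\tag{6}
$$

**Step 2: Most blocks have large sections.** For $j\ne j_t$, let $B_{\omega,j}(v)$ be the section of $B_\omega$ at $z_j=v$. The conditional density of $z_j$ relative to $\mathrm{Unif}(I)$ is
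$$
p_j(v)=|I|\,|B_{\omega,j}(v)|/|B_\omega| .
$$
It is log-concave by Brunn–Minkowski. Relative entropy with respect to a product measure is superadditive, so
$$
\sum_{j\ne j_t}\mathrm{KL}\big(p_j\,\|\,\mathrm{Unif}(I)\big)\le\log(1/\vartheta_\omega).
\tag{7}
$$

Let $v_0,\dots,v_r$ be the vertices of $J$. Call $j$ *good* if $j\ne j_t$ and $p_j(v_l)\ge1-\alpha$ for every $l$.

Suppose $p_j(v_l)<1-\alpha$. The convex set $\{p_j\ge1-\alpha\}$ omits $v_l$, so it misses an open halfspace whose boundary passes through $v_l$. Every such halfspace has $\mathrm{Unif}(I)$-measure at least some $s_0=s_0(I,J)>0$. The total variation distance of $p_j$ from uniform is then at least $\alpha s_0$. By Pinsker's inequality, its relative entropy is at least $2\alpha^2s_0^2$.

By (6) and (7), the expected number of indices that are not good is at most
$$
1+\frac{\log(C_IDN)}{2\alpha^2s_0^2}.
\tag{8}
$$

**Step 3: Joining the sections.** For a good $j$, each section $B_{\omega,j}(v_l)$ has volume at least $(1-\alpha)|B_\omega|/|I|$. Apply Lemma 3 to these sections. Let $\pi_l(u)$ be the barycentric coordinates of $u\in J$, and define $z(u)$ by
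$$
z_j(u)=u,\qquad z_{-j}(u)=\sum_l\pi_l(u)Z_l .
$$
Convexity gives $z(u)\in B_\omega$. Set $X(u)=x_\omega(z(u))$. This map is affine, and $\lambda(X(u))=\lambda_\omega$ for all $u\in J$.

Let $\Pi_j$ be $1-\alpha$ times the law of $(\lambda_\omega,X)$, restricted to the event that $j$ is good. The construction is measurable, since it uses only section volumes and conditional quantiles. The bound (5) follows from (8).

Fix $u$ and $E$. Under this weighted construction, the pair $(\omega,z_{-j}(u))$ has density at most
$$
(1-\alpha)\cdot\frac{|B_\omega|}{|I|^N}\cdot\frac{|I|}{(1-\alpha)|B_\omega|}\,\mathbf 1_{B_\omega}(u,z_{-j})=|I|^{-(N-1)}\,\mathbf 1_{B_\omega}(u,z_{-j}).
$$
On $\{j_t\ne j\}$, the right side is the density of $(\omega,z_{-j})$ in the original experiment with $x_j=u$. This follows from the change of variables in Step 1, applied to the blocks other than $j$. Ties are again null for almost every $E$.

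Integrating over $E$, the $\Pi_j$-law of $(X(u),\lambda)$ is dominated by the law of $(x,\lambda(x))$ given $x_j=u$. Since $\lambda(x)G(x)$ is standard exponential for each $x$, this proves (i).

**Step 4: General $\mu$.** Write $\mu=\eta\,\mathrm{Unif}(I)+(1-\eta)\mu'$. Put each block in a random set $\mathcal S$ independently with probability $\eta$. Draw the blocks outside $\mathcal S$ from $\mu'$ and freeze them. The uniform case, applied to the blocks in $\mathcal S$, gives measures $\Pi_j^{\mathcal S}$ for $j\in\mathcal S$.

Define $\Pi_j=\mathbb E[\Pi_j^{\mathcal S}\mid j\in\mathcal S]$. Conditioning on $j\in\mathcal S$ leaves the other blocks i.i.d. with law $\mu$, so (i) holds. Finally, (5) gives
$$
\sum_j(1-|\Pi_j|)=\frac1\eta\,\mathbb E\sum_{j\in\mathcal S}\big(1-|\Pi_j^{\mathcal S}|\big)\le\alpha N+\frac C\eta\log(2DN),
$$
which is (ii). ∎

### Applying the proposition to both tokens

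Consider a sequence of quasiconvex heads with $N\to\infty$ and $\log D=o(N)$. Let $\Theta$ be a random variable independent of $(q,k)$. Let $G(q)>0$ and $H(k)>0$ be nonnegative combinations of the query features and of the key features of $F$, respectively, with coefficients depending on $\Theta$. Put
$$
W=\frac{F(q,k)}{G(q)H(k)}.
$$
Let $\mathcal E,\mathcal E'$ be fresh independent standard exponentials. Write $\mathbb P_{uv}$ and $\mathbb E_{uv}$ for the law of $(\Theta,q,k,\mathcal E,\mathcal E')$ with $(x_j,y_i)$ set to $(u,v)$, and for its expectation.

**Lemma 4.** *There is a measure $\Omega$ of mass $1-o(1)$, carrying a tuple $(\Theta,q_u,k_v,\mathcal E_u,\mathcal E'_v)$ for every $(u,v)\in J^2$, such that:*

*(i) the $\Omega$-law of each tuple is dominated by $\mathbb P_{uv}$;*

*(ii) the function $\Xi(u,v)=W(q_u,k_v)\,\mathcal E_u\mathcal E'_v$ is a nonnegative combination of products $\psi_t(a^\top u+b)\,\tilde\psi_t(a'^\top v+b')$.*

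*Proof.* Draw $(\Theta,i,j)$. Take $(\lambda,X)$ from the measure $\Pi_j$ for the function $x\mapsto G(q(i,x))$. Independently, take $(\lambda',Y)$ from the measure $\Pi_i$ for $y\mapsto H(k(j,y))$. Set
$$
q_u=q(i,X(u)),\quad k_v=k(j,Y(v)),\quad \mathcal E_u=\lambda G(q_u),\quad \mathcal E'_v=\lambda'H(k_v).
$$
Proposition 1(i) gives (i). Averaging over $(i,j)$ and using $ab\ge a+b-1$ on $[0,1]^2$, the mass is at least $1-2\alpha-2C\log(2DN)/N$. Let $\alpha\to0$ slowly along the sequence. Finally, $\Xi=\lambda\lambda'F(q_u,k_v)$, and $q_u,k_v$ are affine in $u,v$. This gives (ii). ∎

We will use the following consequence of (i). If $\Omega$ is restricted to an event $\mathcal G$, the law of each tuple differs from $\mathbb P_{uv}$ by a positive measure of mass $1-\Omega(\mathcal G)$.

## C Proof of Theorem 2(c)

Suppose the conclusion fails. Then there are $\Psi$-heads with $N\to\infty$, $\log D=o(N)$ and $\mathrm{Err}_n\to0$, where $n\ge2$ may vary. We show that $\kappa_0\in\mathcal K_\Psi$.

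**Step 1: Cross ratios.** Since $A_b\ge1/(nK_0)$ and the keys are exchangeable,
$$
\mathbb E|\hat A_b/A_b-1|\le2K_0\,\mathrm{Err}_n .
$$
Applying this to two keys shows that, for independent $q,k,k'$,
$$
\frac{h(k)F(q,k)}{h(k')F(q,k')}\cdot\frac{\kappa(q,k')}{\kappa(q,k)}\longrightarrow1\quad\text{in probability}.
$$
Divide by the same expression for an independent query $q'$. The envelope cancels, and we obtain $W-W^*\to0$ in probability, where
$$
W=\frac{F(q,k)F(q',k')}{F(q,k')F(q',k)},\qquad W^*=\frac{\kappa(q,k)\kappa(q',k')}{\kappa(q,k')\kappa(q',k)}\le K_0^2 .
$$
This $W$ has the form required by Lemma 4, with
$$
\Theta=(q',k'),\qquad G(q)=F(q,k'),\qquad H(k)=F(q',k)/F(q',k').
$$
When $q,q'$ have different types and $k,k'$ have different types, the four factors of $W^*$ involve disjoint blocks. Hence, uniformly in $(u,v)$,
$$
\mathbb E_{uv}[W^*\mathcal E\mathcal E']=c_0\,\kappa_0(u,v)+O(1/N),\qquad c_0=\mathbb E[\kappa_0]\,\mathbb E[1/\kappa_0]^2>0 .
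\tag{9}
$$

**Step 2: Boundedness.** Fix a small $a>0$. Apply Lemma 4 with $J=[-1+a,1-a]$, and let $J_0=[-1+2a,1-2a]$. Take $u_-,v_-$ in the left component of $J\setminus J_0$ and $u_+,v_+$ in the right component. Quasiconvexity gives
$$
\sup_{J_0^2}\Xi\le\sum_{\pm,\pm}\Xi(u_\pm,v_\pm).
$$
Average over these four points and use Lemma 4(i). For every $R>0$,
$$
\Omega\Big(\sup_{J_0^2}\Xi>R\Big)\le4a^{-2}\,\mathbb P(W\mathcal E\mathcal E'>R/4).
$$
The variables $W$ are tight. So for any $\delta>0$ we can fix $R$ such that the event $\mathcal G=\{\sup_{J_0^2}\Xi\le R\}$ eventually satisfies $\Omega(\mathcal G)\ge1-\delta$.

**Step 3: Averaging.** Let $\mathcal K'$ be the analogue of $\mathcal K_\Psi$ on $J_0^2$. By Lemma 4(ii), the bounded mixture $\bar\Xi=\int_{\mathcal G}\Xi\,d\Omega$ belongs to $\mathcal K'$.

Put $\Xi^*(u,v)=W^*(q_u,k_v)\,\mathcal E_u\mathcal E'_v$. Lemma 4(i) and dominated convergence give
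$$
\int_{J_0^2}\int_{\mathcal G}|\Xi-\Xi^*|\,d\Omega\,du\,dv\le4\,\mathbb E\min\big(|W-W^*|\,\mathcal E\mathcal E',\ R+K_0^2\,\mathcal E\mathcal E'\big)\longrightarrow0 .
$$
The mass missing from $\mathbb P_{uv}$ is at most $\delta$, so Cauchy–Schwarz gives
$$
0\le\mathbb E_{uv}[W^*\mathcal E\mathcal E']-\int_{\mathcal G}\Xi^*(u,v)\,d\Omega\le2K_0^2\sqrt\delta .
$$
Together with (9), these estimates show that $c_0\kappa_0$ is within $8K_0^2\sqrt\delta+o(1)$ of $\mathcal K'$ in $L^1(J_0^2)$. Since $\delta$ is arbitrary, the restriction of $\kappa_0$ lies in $\mathcal K'$.

The generators are invariant under rescaling, so $\kappa_0((1-2a)u,(1-2a)v)\in\mathcal K_\Psi$. Letting $a\to0$ gives $\kappa_0\in\mathcal K_\Psi$, a contradiction. ∎

## D Proof of Theorem 1

Put $\delta=(\varepsilon/20)^2$ and $\kappa_0(u,v)=e^{u^\top v/2}$.

### D.1 The block distribution

**Lemma 5.** *There are a dimension $r$, a finitely supported law $\rho$ on $\mathbb R^r$, and a set $T\subset\mathbb R^{2r}$ such that:*

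*(i) the probability law proportional to $\kappa_0\,d(\rho\otimes\rho)$ gives $T$ mass at least $1-\delta$;*

*(ii) $(\rho\otimes\rho)\big(T\cap(V\times V')\big)\le\delta\,\rho(V)\rho(V')$ for all halfspaces $V,V'$.*

*Proof.* Start with the standard Gaussian law $\gamma$. Under the law proportional to $\kappa_0\,d(\gamma\otimes\gamma)$, we have $u-v\sim\mathcal N(0,\frac43I_r)$. Choose $r$ so large that
$$
\mathbb P\big(\tfrac43\chi_r^2>\tfrac53r\big)<\delta/2,\qquad \mathbb P\big(2\chi_{r-2}^2\le\tfrac53r\big)<\delta/2 .
$$
Then choose $R_0$ so that the convex set
$$
T=\{(u,v):\ |u-v|^2\le\tfrac53r,\ |u|\le R_0,\ |v|\le R_0\}
$$
has tilted mass greater than $1-\delta$.

Given $V$ and $V'$, project $u-v$ onto an $(r-2)$-dimensional subspace orthogonal to both normals. Under $\gamma\otimes\gamma$, this projection has law $\mathcal N(0,2I_{r-2})$ and is independent of the event $V\times V'$. Thus (ii) holds for $\gamma$, with $\delta/2$ in place of $\delta$.

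Let $\rho_s$ be the law of a Gaussian vector whose coordinates are clipped to $[-s,s]$ and rounded toward zero to multiples of $1/s$. This operation does not increase norms, and $\kappa_0\le e^{(|u|^2+|v|^2)/4}$. Since $\partial T$ is null, dominated convergence gives (i) for large $s$.

We use Ranga Rao's theorem [16]: weak convergence to an absolutely continuous law on Euclidean space is uniform over Borel convex sets. It applies to $V$, $V'$ and $T\cap(V\times V')$. If either halfspace misses the ball of radius $R_0$, the left side of (ii) is zero. Otherwise both have Gaussian measure bounded below by a positive constant depending on $R_0$. Uniform convergence therefore gives (ii) for large $s$. ∎

Let $U$ be the support of $\rho$, and let $T_0=T\cap U^2$. Choose simplices with $U\subset J\subset\operatorname{int}I$. Set
$$
\mu=(1-\eta)\rho+\eta\,\mathrm{Unif}(I),\qquad \eta=\delta/(2K_0).
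$$
Let $p=\kappa_0(x_j,y_i)/\mathbb E\kappa_0$, so that $p\le K_0$. The complement of $U^2$ has probability at most $2\eta$. With Lemma 5(i), this gives
$$
\mathbb E[p\,\mathbf 1_{T_0^c}]\le2\delta .
\tag{10}
$$

A quasiconvex ridge function on $U$ is a sum of two nonnegative monotone ridge functions. It is therefore a nonnegative combination of halfspace indicators. Write $\mu_{uv}=\mu(\{u\})\mu(\{v\})$. By Lemma 5(ii), every function $\Xi$ in Lemma 4 satisfies
$$
\sum_{(u,v)\in T_0}\mu_{uv}\,\Xi(u,v)\le\delta\sum_{(u,v)\in U^2}\mu_{uv}\,\Xi(u,v).
\tag{11}
$$

### D.2 The upper bound

Apply Lemma 2 with the points of $U$ as nodes, so that $L=|U|$. The kernel (4) equals $\kappa_0$ on $U^2$ and lies in $[0,\max\kappa_0]$ elsewhere. Lemma 1 gives $\mathrm{Err}_n\le2\eta K_0=\delta\le\varepsilon$. This proves (a).

### D.3 The lower bound

Take any sequence of quasiconvex heads with $N,n\to\infty$ and $\log D=o(N)$. We show that
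$$
\limsup\,(1-\mathrm{Err}_n)\le19\sqrt\delta<\varepsilon .
$$
This proves (b), since its failure for all $c,N_0,n_0$ would give such a sequence with $1-\mathrm{Err}_n>\varepsilon$.

**Step 1: The row normalizer.** Write $k=k_1$ and define
$$
G(q)=\sum_{b=2}^nh(k_b)F(q,k_b),\qquad S(q,k)=\frac{n\,h(k)F(q,k)}{G(q)} .
$$
Then $n\hat A_1=S/(1+S/n)$, and this variable has mean one by exchangeability. Hence
$$
n\hat A_1\le S,\qquad \mathbb E\min(S,n)\le2 .
\tag{12}
$$

Given $q$, the average $\frac1n\sum_b\kappa(q,k_b)$ has variance $O(1/n)$. Its mean is $\frac1N\sum_j\int\kappa_0(x_j,v)\,d\mu(v)$, which has variance $O(1/N)$ about $\mathbb E\kappa_0$. Since $\kappa_0$ is bounded above and away from zero, $\mathbb E|nA_1-p|\to0$. Similarly, $\mathbb E[p\mid k]\to1$ in $L^1$. In particular,
$$
1-\mathrm{Err}_n=\mathbb E\min(nA_1,n\hat A_1)\le\mathbb E\min(p,S)+o(1).
\tag{13}
$$

**Step 2: The key envelope.** Draw $M=\lfloor\sqrt n\rfloor$ further independent queries $q_1,\dots,q_M$. Set $\Theta=(k_2,\dots,k_n,q_1,\dots,q_M)$, and define
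$$
H(k)=\frac1M\sum_{a=1}^M\frac{F(q_a,k)}{G(q_a)},\qquad \bar S=\frac1M\sum_{a=1}^MS(q_a,k),\qquad W=\frac{F(q,k)}{G(q)H(k)} .
$$
Then $S=\bar SW$, and $W$ has the form required by Lemma 4.

The ratio $W/(W+M)$ equals $S(q,k)/\big(S(q,k)+\sum_aS(q_a,k)\big)$. It has mean $1/(M+1)$ by exchangeability of the queries. Therefore $\mathbb E\min(W,M)\le2$. Put $\widetilde W=W\mathcal E\mathcal E'$. Jensen's inequality gives
$$
\mathbb E\min(\widetilde W,M)\le2 .
\tag{14}
$$

Let $R=\delta^{-1/2}$. By (12), a union bound and Markov's inequality,
$$
\mathbb P(\bar S>R)\le2M/n+2/R .
$$
The variable $\bar S$ depends only on $(k,\Theta)$, and $\mathbb E[p\mid k,\Theta]=\mathbb E[p\mid k]\to1$ in $L^1$. Thus $\mathbb E[p\,\mathbf 1_{\bar S>R}]\le2/R+o(1)$. Combining this with (10) and (13) gives
$$
1-\mathrm{Err}_n\le2\delta+\frac2R+\mathbb E\big[\mathbf 1_{T_0}\min(K_0,RW)\big]+o(1).
\tag{15}
$$

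**Step 3: The mass on $T_0$.** Apply Lemma 4, and let $\mathcal G$ be the event that $\Xi\le M$ on $U^2$. By (14),
$$
\Omega(\mathcal G^c)\le\sum_{U^2}\mathbb P_{uv}(\widetilde W>M)\le\frac{2}{M\min_{U^2}\mu_{uv}}\longrightarrow0 .
$$
Hence $\Omega(\mathcal G)\to1$. Using Lemma 4(i), then (11), and then Lemma 4(i) and (14), we obtain
$$
\begin{aligned}
\mathbb E\big[\mathbf 1_{T_0}\min(K_0,R\widetilde W)\big]
&\le R\int_{\mathcal G}\sum_{T_0}\mu_{uv}\,\Xi(u,v)\,d\Omega+K_0\big(1-\Omega(\mathcal G)\big)\\
&\le R\delta\sum_{U^2}\mu_{uv}\int_{\mathcal G}\Xi(u,v)\,d\Omega+o(1)\\
&\le R\delta\;\mathbb E\min(\widetilde W,M)+o(1)\ \le\ 2R\delta+o(1).
\end{aligned}
$$

The event $\{\mathcal E\ge1,\ \mathcal E'\ge1\}$ has probability $e^{-2}$ and is independent of the tokens. On it, $\widetilde W\ge W$. The expectation in (15) is therefore at most $2e^2R\delta+o(1)$. We conclude that
$$
\limsup\,(1-\mathrm{Err}_n)\le2\delta+(2+2e^2)\sqrt\delta\le19\sqrt\delta<\varepsilon . \qquad∎
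$$
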